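# The price of coherence in structural nested mean models for binary outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural nested mean models (SNMMs) are attractive in long studies because they avoid inverse probability weights, whose variance grows exponentially with the number $K$ of treatment times. For binary outcomes, multiplicative SNMMs have been recommended over additive ones because their causal parameters, the blips, are variation independent. We show that these two advantages are incompatible. We study the risk under no treatment in a sequentially randomized trial with a constant treatment probability and discrete covariates, and we give the analyst the true blips. With risks bounded away from zero and one, the additive model needs of order $K$ subjects. Every effect measure with variation independent blips needs exponentially many in the worst case, for some such range of risks. For the multiplicative model we find the exact exponent and attain it with a new tempered g-estimator. We also classify smooth links according to whether the worst-case efficiency bound is bounded, at most linear, or exponential in $K$. Finally, in the Markov multiplicative model of Wang et al. (2023), with risks bounded away from one, robust estimation is exponentially less efficient than maximum likelihood whenever the covariate modifies the effect.

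## 1 Introduction

Many biomedical studies assign treatment repeatedly and record a binary outcome at the end. Suppose, for example, that a reminder is sent with probability $\pi$ on each of $K$ days, and that one wants the risk of relapse had no reminders been sent. Only a fraction $(1-\pi)^K$ of subjects follow that regime, so inverse probability weighting needs about $(1-\pi)^{-K}$ subjects. This is known as the curse of horizon (Liu et al., 2018).

The SNMMs of Robins (1994) appear to offer a way out. They model the effect of each treatment through a blip function. G-estimation removes these effects from the observed outcome, so that every subject contributes. Tolerance of near violations of positivity is one of the main arguments for the approach (Vansteelandt and Joffe, 2014).

With a binary outcome one must choose a scale for the blips. The logistic scale does not allow g-estimation (Robins and Rotnitzky, 2004). Building on Richardson et al. (2017), Wang et al. (2023) showed that additive blips at different times constrain one another, whereas multiplicative blips do not. They constructed a variation independent likelihood for the multiplicative SNMM and advised against the additive one. Yin et al. (2022) and Zhao et al. (2026) give related constructions. These results concern which parameter values are possible, and leave open how much data each model needs. There is reason to ask: in the application of Wang et al. (2023), with only eight treatment times, doubly robust intervals were roughly ten times as wide as likelihood intervals.

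We answer this question for the treatment-free risk, in a trial with constant treatment probability and discrete covariates. The analyst is given the true blips, so the lower bounds apply however the blips are modeled. The first three results are worst-case statements over laws whose risks lie in an interval $I=[p_-,p_+]\subset(0,1)$.

1. The additive SNMM needs of order $K$ subjects. The multiplicative SNMM needs $(1-\pi+\pi/S)^{-K+o(K)}$, where $S>1$ is Specht's ratio of $p_+/p_-$. The lower bound uses one binary covariate and a time-homogeneous blip (Theorem 1).
2. No other choice of scale solves the problem. Every effect measure with variation independent blips needs exponentially many subjects, for some $I$ (Theorem 2).
3. For a link $g$, the efficiency bound is exponential in $K$ exactly when $1/g'^2$ is not concave on $I$, and we find its exact order in that case. Variation independence forces concavity to fail on some $I$ (Theorem 3).
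4. The problem is not confined to worst cases. In the Markov model of Wang et al. (2023), with risks bounded away from one, robustness costs an exponential factor in variance at every parameter value with effect modification (Theorem 4).

Exponential lower bounds are known for off-policy evaluation when effects are not modeled (Li et al., 2015; Jiang and Li, 2016; Kallus and Uehara, 2020); Jajoo (2026) gives a recent one for history-dependent treatment assignment. Kim et al. (2021) obtain large variance reductions by changing the estimand. These works do not address what is gained by knowing the blips. Efficiency theory for fixed $K$ is due to Chamberlain (1992) and Robins (1994), and our contribution there is the dependence on $K$ and on the link.

We borrow three ideas. The mixture argument for noncollapsible measures is that of Robins and Ritov (1997). The principle that entropy, rather than variance, sets the sample size for importance sampling is from Chatterjee and Diaconis (2018). Our tempering weights have the form of the incremental weights of Kennedy (2019), although here they leave the estimand unchanged.

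Section 2 sets up the problem and Section 3 gives the sample size results. Section 4 treats estimation and efficiency. Section 5 evaluates the rates in an example, and Section 6 discusses their scope. All proofs are in the Supplementary Material.

## 2 Framework and problem description

### 2.1 Structural nested mean models

We observe $n$ independent copies of $(L_1,A_1,\ldots,L_K,A_K,Y)$. The treatments $A_k$ and the outcome $Y$ are binary, and each covariate $L_k$ takes finitely many values. Write $H_k=(\bar L_k,\bar A_{k-1})$. Treatment is randomized with known probability
$$P(A_k=1\mid H_k)=\pi\in(0,1),$$
and we put $\pi_1=\pi$ and $\pi_0=1-\pi$.

Let $q_k(H_k,a)=E[Y(\bar A_{k-1},a,\mathbf 0)\mid H_k]$ be the risk if treatment $a$ is given at time $k$ and none is given afterwards. Let $b_k=q_k(H_k,0)$. Our target is $\psi=E[Y(\mathbf 0)]$. By sequential randomization,
$$
q_K(H_K,a)=E[Y\mid H_K,A_K=a],\qquad q_k(H_k,a)=E[b_{k+1}\mid H_k,A_k=a]\ \ (k<K),\qquad \psi=E[b_1].\tag{1}
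$$
Conversely, covariate distributions together with numbers in $(0,1)$ that satisfy the middle equation of (1) define a law for the data.

### 2.2 Effect measures and coherence

An *effect measure* is a continuous function $\tau:(0,1)^2\to\mathbb R$ that vanishes on the diagonal, is strictly decreasing in its first argument, and is strictly increasing in its second. The blips are
$$\theta_k=\theta_k(H_k)=\tau\{q_k(H_k,0),q_k(H_k,1)\}.$$
A *link* is a continuously differentiable function $g$ on $(0,1)$ with $g'>0$. It defines $\tau(p_0,p_1)=g(p_1)-g(p_0)$. The identity and log links give the additive and multiplicative SNMMs. Our definition also covers measures that have no link, such as the switch relative risk (van der Laan et al., 2007) in its signed form.

We call $\tau$ *coherent* if, for every $K$ and all numbers $t_k(\bar a_{k-1})$ in the range of $\tau$, some law has $\theta_k=t_k(\bar A_{k-1})$ for all $k$. This is a weak form of variation independence of the blips, and it is necessary for any variation independent parameterization. As in Proposition 1 of Wang et al. (2023), the log link is coherent and the identity link is not.

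### 2.3 The estimation problem

Fix $I=[p_-,p_+]\subset(0,1)$ and let $h=p_+/p_->1$. Let $\mathcal P_K(I)$ be the set of laws for which every $q_k(H_k,a)$ lies in $I$. In this class the outcome is never rare, whatever the history or regime. Define
$$R(n,K)=\inf_{\hat\psi}\ \sup_{P\in\mathcal P_K(I)}E_P(\hat\psi-\psi)^2,$$
where $\hat\psi$ may depend on the data and on the true functions $\theta_1,\ldots,\theta_K$. The class $\mathcal P_K(I)$ does not depend on $\tau$. Only the information given to the analyst does.

This problem also governs the estimation of early blips. If one more randomized treatment $A_0$ precedes $L_1$, its blip compares the values of $\psi$ in the two arms. By holding one arm fixed, the lower bounds of Theorems 1 and 2 apply to this blip when all later blips are known.

Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and do not depend on $n$ or $K$.

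## 3 Sample size requirements of binary SNMMs

### 3.1 The additive SNMM

**Proposition 1.** *For the identity link, $R(n,K)\asymp\min(1,K/n)$. The rate is attained by the sample mean of $Y-\sum_kA_k\theta_k$, truncated to $[0,1]$.*

### 3.2 The multiplicative SNMM

For the log link, $Y\exp(-\sum_kA_k\theta_k)$ is also unbiased for $\psi$, so one might expect a similar result. The following example suggests why that is false.

Take distinct $x_0,x_1\in(0,1)$. Let $Z_1,Z_2,\ldots$ be independent Bernoulli($\eta$) variables, $0<\eta<1$, independent of the treatments. Put $\bar x=E[x_{Z_1}]$ and $N_k=1+A_1+\cdots+A_{k-1}$. The *reset law* is defined by
$$L_k=Z_{N_k},\qquad q_k(H_k,0)=x_{L_k},\qquad q_k(H_k,1)=\bar x.\tag{2}$$
A subject is in a low-risk or a high-risk state, and each treatment redraws the state. On every scale the blip has the time-homogeneous form $\theta(L_k)$ used by Wang et al. (2023).

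Under (2), removing the multiplicative blips multiplies $Y$ by about $\pi K$ independent factors $x_{Z_j}/\bar x$. Their product has mean one but tends to zero almost surely. Its mean is carried by exponentially rare covariate histories. We show that the risks on such histories can be changed so that $\psi$ moves by a constant, while every blip stays the same and every risk stays in $I$.

Define
$$S=\frac{(h-1)\,h^{1/(h-1)}}{e\log h},\qquad \lambda=\frac1{1-\pi+\pi/S}.\tag{3}$$
The number $S>1$ is the largest ratio of the arithmetic to the geometric mean of a variable with values in $I$ (Specht, 1960).

**Theorem 1.** *Consider the log link, and let $n=n_K$ and $K\to\infty$.*

*(a) If $\liminf K^{-1}\log n>\log\lambda$, then $R(n,K)\to0$.*

*(b) If $\limsup K^{-1}\log n<\log\lambda$, then $\liminf R(n,K)>0$. This remains true if the covariates are binary, their law is known, and the blips have the form $\theta(L_k)$.*

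We have $\lambda>1$ for every $h>1$, so arbitrarily small fixed effects produce exponential growth. As $h\to\infty$, $\lambda$ tends to $1/(1-\pi)$, the rate of inverse probability weighting. Since the covariate law may be known in (b), the difficulty comes from the outcome nuisance functions. These are the $L$ blips and the overall risk level in the parameterization of Wang et al. (2023).

### 3.3 General effect measures

**Theorem 2.** *For every coherent effect measure and every $\pi\in(0,1)$, there are an interval $I$ and constants $c>0$ and $\rho>1$ such that*
$$R(n,K)\ge c\qquad\text{for all large }K\text{ and all }n\le\rho^K.$$
*This remains true if the covariates are binary and their law is known.*

The proof examines the contours of $\tau$. These are straight exactly when $\tau$ is collapsible (see Kenah, 2023). A curved contour is handled by the argument of Robins and Ritov (1997). The main case is that of straight contours, where g-estimation is available. There coherence leaves only the relative risk, the survival ratio and the switch relative risk, and each fails near a reset law.

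**Corollary 1.** *The conclusion of Theorem 2 also holds for every link that is not affine, whether or not it is coherent.*

## 4 Estimation

### 4.1 Tempered g-estimation

For the log link, we propose
$$\hat\psi_{\rm temp}=\mathbb P_n\Big[\,Y\prod_{k=1}^K\lambda\,(Se^{\theta_k})^{-A_k}\Big],\tag{4}$$
where $\mathbb P_n$ is the sample mean. Replacing $S$ by $1$ in $\lambda$ and in (4) gives the usual g-estimator. Letting $S\to\infty$ gives inverse probability weighting. The value in (3) lies between these and attains the optimal exponent.

**Proposition 2.** *For the log link, all $P\in\mathcal P_K(I)$ and all $\delta\in(0,1]$, the estimator (4) is unbiased and*
$$E|\hat\psi_{\rm temp}-\psi|^{1+\delta}\le\frac4{p_-}\exp\{-\delta\log(n/\lambda^K)+CK\delta^2\},$$
*where $C$ depends only on $I$ and $\pi$.*

Theorem 1(a) follows by taking $\delta$ small and truncating the estimator to $[0,1]$.

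Exact knowledge of the blips is not essential. Suppose that $\theta_k=\theta(L_k)$ with binary $L_k$, and that both values of $L_K$ have probability bounded away from zero. Comparing the two arms of $A_K$ within levels of $L_K$ then estimates $\theta$ with error $O_P(n^{-1/2})$, on either the additive or the multiplicative scale. Substitution changes (4) by a factor $\exp\{O_P(K/\sqrt n)\}$, so it stays consistent under the condition of Theorem 1(a). It changes the additive estimator by $O_P(K/\sqrt n)$, so $n/K^2\to\infty$ suffices there.

The next result shows that changes in the direction of the effect cause the exponential cost.

**Proposition 3.** *Consider the log link and the class $\mathcal P_K(I)$.*

*(a) Suppose that all blips are nonnegative, or that all are nonpositive. With $s=2h/(2h-1)$, the usual g-estimator $\hat\psi=\mathbb P_n[Y\exp(-\sum_kA_k\theta_k)]$ satisfies $E|\hat\psi-\psi|^s\le8n^{1-s}$ for every $K$.*

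*(b) Fix $\theta(0),\theta(1)$ of opposite signs with $|\theta(0)-\theta(1)|<\log h$. Over laws with binary covariates and blips $\theta(L_k)$, the minimax risk is bounded away from zero for large $K$ and $n\le\rho^K$, for some $\rho>1$.*

### 4.2 Efficiency bounds for a general link

We now let $n\to\infty$ first. Let $V(P)$ be the efficiency bound for $\psi$ when the blips are known. It is the supremum of the Cramér–Rao bounds over continuously differentiable one-parameter families through $P$ with the same support, blips and treatment probabilities. Put
$$V_K=\sup_{P\in\mathcal P_K(I)}V(P),\qquad v=\frac1{g'^2},\qquad \kappa=\sup_X\frac{E[v(X)]}{v(E[X])},$$
where $X$ ranges over random variables with values in $I$. Thus $\kappa=1$ if $v$ is concave on $I$, and $\kappa>1$ otherwise.

**Theorem 3.** *Let $g$ be a link.*

*(a) If $v$ is not concave on $I$, then $V_K\asymp(1-\pi+\pi/\kappa)^{-K}$.*

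*(b) If $v$ is concave on $I$, then $V_K=O(K)$. Moreover, $V_K$ is bounded if and only if $v(p)+cp^2$ is concave on $I$ for some $c>0$.*

*(c) Every coherent link falls under (a) for some $I$.*

*(d) For the identity link, $V_K\asymp K$. For $g(p)=\arcsin\sqrt p$, we have $V(P)=\psi(1-\psi)$ for every $P$ and $K$.*

For the log link, $\kappa$ is the Kantorovich constant $(h+1)^2/(4h)$.

Part (c) has a short explanation. Coherence requires $g$ to be unbounded, while concavity of $1/g'^2$ on $(0,1)$ makes $g$ bounded. In part (d), the arcsine bound equals the variance one would have if nobody were treated. By Corollary 1, however, this bound is not attained uniformly with polynomially many subjects.

### 4.3 Maximum likelihood and robust estimation in the Markov model

Consider the multiplicative SNMM with binary covariates and the Markov assumption of Wang et al. (2023):
$$
\theta_k=\theta(L_k),\qquad \frac{b_{k+1}(H_k,A_k,L_{k+1}=1)}{b_{k+1}(H_k,A_k,L_{k+1}=0)}=\phi(A_k),\qquad P(L_{k+1}=1\mid H_k,A_k)=\eta(A_k,L_k).\tag{5}
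$$
The remaining parameters are the law of $L_1$ and the levels $b_1(0),b_1(1)$. Given the other parameters, these levels are equivalent to their generalized odds products.

Let $V_{\rm par}(P)$ be the asymptotic variance of the maximum likelihood estimator of $\psi$ when all these parameters are unknown. A regular estimator that relies only on the blip model and the randomization has asymptotic variance at least $V(P)$. This applies in particular to regular doubly robust estimators of $\psi$.

**Theorem 4.** *Fix $\theta(\cdot)\in\mathbb R$, $\phi(\cdot)>0$, $\eta(\cdot,\cdot)\in(0,1)$, $P(L_1=1)\in(0,1)$ and $p_+<1$. For $K\ge3$, let $P$ be any law satisfying (5) with these values and with all risks in $(0,p_+]$. If $\theta(0)\ne\theta(1)$, there are $c,\gamma>0$ such that*
$$\frac{V(P)}{V_{\rm par}(P)}\ge \frac{c\,e^{\gamma K}}{K^2}.$$
*If $\theta(0)=\theta(1)$, the ratio is at most $1/(1-p_+)$.*

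Risks may approach zero here, so there is no conflict with Proposition 3(a).

## 5 Numerical illustration

Table 1 evaluates the formulas for $\pi=1/2$ and $I=[0.1,0.9]$. Here $S\approx1.763$, and $\kappa=25/9$ for the log link. Inverse probability weighting needs of order $2^K$ subjects.

**Table 1.** Worst-case growth in $K$ when the blips are known. Bases are rounded.

| Link | Coherent | Sample size for uniform consistency | Efficiency bound |
|---|---|---|---|
| Identity | no | order $K$ | order $K$ |
| Arcsine | no | exponential | at most $1/4$ |
| Log | yes | $1.276^{K+o(K)}$ | order $1.471^K$ |
| Logit | yes | exponential | exponential |

The factor $1.276^K$ is about $7$ at $K=8$, about $1{,}500$ at $K=30$ and about $4\times10^{10}$ at $K=100$. These figures ignore subexponential factors and are not sample size recommendations.

## 6 Discussion

Variation dependence has been viewed as a defect of the additive SNMM. Our results show that it is a necessary feature of any scale on which knowledge of the blips removes the curse of horizon for all ranges of risk. The case made by Wang et al. (2023) for the multiplicative model is unaffected in short studies. In long studies where treatment helps at some histories and harms at others, that model needs further assumptions, such as correct nuisance models. When an additive blip model is plausible, its parameter constraints may be the smaller cost.

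The results have three limits. First, Theorem 1 identifies the exponent but not the subexponential factor. Second, the upper bounds assume known blips, or blips estimable as in Section 4.1. Estimating separate blip parameters at each time may cost more.

Third, we have used the standard reference regime of no further treatment. If the reference is the optimal regime (Robins, 2004), all deviations have effects of one sign. The proof of Proposition 3(a) does not use the treatment probabilities, so it then applies. Given its multiplicative blips and risks in $I$, the risk under the optimal regime is therefore estimable at a rate free of $K$. Changing the estimand in this way lets one keep the multiplicative scale in a long study.

# Supplementary Material

## S1 Preliminaries

We use two standard inequalities. The first is Le Cam's bound (Tsybakov, 2009, Chapter 2). If $P$ and $P'$ have the same blips and targets $\psi$ and $\psi'$, then under one of them any estimator has mean squared error at least
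$$\tfrac18(\psi-\psi')^2\{1-\mathrm{TV}(P^n,P'^n)\}.\tag{S1}$$
Here $\mathrm{TV}(P^n,P'^n)$ is at most $n\,\mathrm{TV}(P,P')$, and also at most $\{n\,\mathrm{KL}(P',P)/2\}^{1/2}$.

The second is the inequality $E|\sum_i\xi_i|^s\le2\sum_iE|\xi_i|^s$ for independent centered variables and $1\le s\le2$ (von Bahr and Esseen, 1965). For $U\ge0$ we have $E|U-EU|^s\le2E[U^s]$, and hence
$$E|\mathbb P_nU-EU|^s\le4n^{1-s}E[U^s].\tag{S2}$$

We also need perturbations of the reset law. Let $y_j$ be a function of $(Z_1,\ldots,Z_j)$ with values in $(0,1)$, and put $\bar y_j=E[y_{j+1}\mid Z_1,\ldots,Z_j]$. Keep $L_k=Z_{N_k}$ and set
$$q_k(H_k,0)=y_{N_k},\qquad q_k(H_k,1)=\bar y_{N_k}.\tag{S3}$$
These are functions of $H_k$, since $H_k$ determines $Z_1,\ldots,Z_{N_k}$. They satisfy (1): if $A_k=0$ then $N_{k+1}=N_k$, and if $A_k=1$ then one new $Z$ is drawn. So (S3) defines a law, and its target is $\bar y_0$. It has the blips of (2) whenever $\tau(y_j,\bar y_j)=\tau(x_{Z_j},\bar x)$ for $1\le j\le K$.

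## S2 Proof of Proposition 1

Since $q_k(H_k,A_k)=b_k+A_k\theta_k$,
$$Y-\sum_kA_k\theta_k-\psi=(b_1-\psi)+\sum_{k<K}\{b_{k+1}-q_k(H_k,A_k)\}+\{Y-q_K(H_K,A_K)\}.$$
By (1), these are $K+1$ martingale differences. Each has variance at most $1/4$, which gives the upper bound.

For the lower bound, let $m$ be the midpoint of $I$ and $d=(p_+-p_-)/4$. Let $P$ be the reset law with $x_0=m-d$, $x_1=m+d$ and $\eta=1/2$. Put $\mu=E[N_K]$, so that $\pi K\le\mu\le K$. For $0<t\le1/(4K)$, define $P'$ by (S3) with $\eta=1/2+t$ and
$$y_j=x_{Z_j}+2dt(\mu-j).$$
Then $\bar y_j=m+2dt(\mu-j)$. The additive blips are therefore unchanged, all risks lie in $I$, and $\psi'-\psi=2dt\mu$.

Bounding each Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P',P)\le4Kt^2+\frac{4d^2t^2\operatorname{var}(N_K)}{\min_{p\in I}p(1-p)}\le CKt^2.$$
Take $t=\min\{1/(4K),(CnK)^{-1/2}\}$. Then (S1) gives a lower bound of order $K^2t^2\asymp\min(1,K/n)$. ∎

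## S3 Proofs of Theorem 1 and Propositions 2 and 3

For a positive variable $X$, put
$$D(X)=E\Big[\frac X{EX}\log\frac X{EX}\Big],$$
which is positive unless $X$ is constant. Suppose that $X$ takes values in $\{p_-,p_+\}$, and let $t=p_-P(X=p_-)/EX$. Then $1/EX=t/p_-+(1-t)/p_+$, so
$$D(X)=\log\{1+t(h-1)\}-t\log h.$$
This is maximized over $t\in[0,1]$ when $1+t(h-1)=(h-1)/\log h$. Therefore
$$\max_{X\in\{p_-,p_+\}}D(X)=\log S.\tag{S4}$$

### S3.1 The upper bounds

*Proof of Proposition 2.* Let $w_0=\lambda$ and $w_1=\lambda/S$, so that $\pi_0w_0+\pi_1w_1=1$. Define
$$U_{K+1}=Y,\qquad U_k=w_{A_k}e^{-A_k\theta_k}U_{k+1}.$$
Then $\hat\psi_{\rm temp}=\mathbb P_nU_1$. Backward induction using (1) gives $E[U_k\mid H_k]=b_k$, so the estimator is unbiased.

Put $s=1+\delta$. Let $f$ be the affine function that agrees with $p^s$ at $p_-$ and $p_+$, and let $\kappa_s=\max_{p\in I}f(p)/p^s$. Then $p^s\le f(p)\le\kappa_sp^s$ on $I$. Put
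$$m_s=\pi_0w_0^s+\pi_1w_1^s\kappa_s.$$
We claim that
$$E[U_{k+1}^s\mid H_k,A_k]\le p_-^{-1}m_s^{K-k}f\{q_k(H_k,A_k)\}.\tag{S5}$$
For $k=K$ this holds because $q\le q^s/p_-$ for $q\in I$. Suppose it holds for $k$. Since $e^{\theta_k}b_k\in I$,
$$e^{-s\theta_k}f(e^{\theta_k}b_k)\le\kappa_sb_k^s\le\kappa_sf(b_k).$$
Averaging over $A_k$ therefore gives $E[U_k^s\mid H_k]\le p_-^{-1}m_s^{K-k+1}f(b_k)$. Because $f$ is affine, averaging over $L_k$ gives (S5) for $k-1$. At the last step we obtain $E[U_1^s]\le m_s^K/p_-$.

It remains to bound $m_s$. By the definition of $f$, $\kappa_s$ is the maximum of $E[(X/EX)^s]$ over variables $X$ with values in $\{p_-,p_+\}$. For $z\in[1/h,h]$, Taylor's theorem gives $z^{1+\delta}\le z+\delta z\log z+C\delta^2$. By (S4), $\kappa_s\le1+\delta\log S+C\delta^2$. Hence, enlarging $C$,
$$m_s\le1+\delta\{\pi_0w_0\log w_0+\pi_1w_1\log(w_1S)\}+C\delta^2=1+\delta\log\lambda+C\delta^2.$$
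Now apply (S2). ∎

*Proof of Proposition 3(a).* Define $U_k$ as above with $w_0=w_1=1$. If all blips are nonnegative, then $0\le U_1\le1$.

If all blips are nonpositive, let $F(p)=2p-p_-$. On $I$ we have $F(p)\ge p$. Also $F(p)/p^s$ is nondecreasing on $I$, because $s\le2p/(2p-p_-)$ there. We claim that $E[U_{k+1}^s\mid H_k,A_k]\le F(q)$, where $q=q_k(H_k,A_k)$. This holds for $k=K$. If it holds for $k$, then, since $q\le b_k$,
$$E[U_k^s\mid H_k,A_k]\le(b_k/q)^sF(q)\le F(b_k).$$
Averaging gives the claim for $k-1$, as $F$ is affine.

In both cases $E[U_1^s]\le2$, and (S2) applies. ∎

### S3.2 The lower bounds

**Lemma S1.** *Let $P$ be a reset law with $x_0,x_1$ in the interior of $I$, and let $0<D'<D(x_{Z_1})$. For every $K$ there is a law $P'\in\mathcal P_K(I)$ with the same covariate law and multiplicative blips as $P$, such that*
$$\psi'-\psi\ge c,\qquad \mathrm{TV}(P,P')\le C(1-\pi+\pi e^{-D'})^{K-1}.$$

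*Proof.* Let $\Lambda_j=\prod_{i\le j}x_{Z_i}/\bar x$. Let $Q$ be the law under which the $Z_i$ are independent with $Q(Z_i=z)=P(Z_i=z)x_z/\bar x$. Under $Q$, $j^{-1}\log\Lambda_j\to D(x_{Z_1})$ almost surely. So for some constant $C_0$ the event
$$\mathcal E=\{\log\Lambda_j\ge jD'-C_0\text{ for all }j\ge1\}$$
has $Q(\mathcal E)\ge1/2$. Put $M_j=Q(\mathcal E\mid Z_1,\ldots,Z_j)$. This is a $Q$-martingale with values in $[0,1]$.

Choose $\varepsilon>0$ with $(1+\varepsilon)\max(x_0,x_1)\le p_+$, and define $P'$ by (S3) with
$$y_j=x_{Z_j}(1+\varepsilon M_j).$$
Changing measure in $Z_{j+1}$,
$$\bar y_j=\bar x\,E_Q[1+\varepsilon M_{j+1}\mid Z_1,\ldots,Z_j]=\bar x(1+\varepsilon M_j).$$
Thus $\bar y_j/y_j=\bar x/x_{Z_j}$, so the blips are unchanged. All risks lie in $I$, and $\psi'-\psi=\varepsilon\bar xM_0\ge\varepsilon\bar x/2$.

The two laws differ only in the conditional distribution of $Y$, and only when $M_{N_K}>0$. If $M_j>0$ then $\Lambda_j\ge e^{jD'-C_0}$. Since $E_P\Lambda_j=1$, Markov's inequality gives $P(M_j>0)\le e^{C_0-jD'}$. Finally, $N_K-1$ is Binomial$(K-1,\pi)$ and independent of the $Z_i$. Hence
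$$\mathrm{TV}(P,P')\le e^{C_0}E[e^{-D'N_K}]\le e^{C_0}(1-\pi+\pi e^{-D'})^{K-1}.\qquad∎$$

*Proof of Theorem 1.* Part (a) follows from Proposition 2. For (b), use (S4) and continuity to choose interior points $x_0,x_1$, a value $\eta$, and $D'<D(x_{Z_1})$ as close to $\log S$ as desired. Under the hypothesis on $n$, we can then arrange that $n(1-\pi+\pi e^{-D'})^K\to0$. Lemma S1 and (S1) give the result. ∎

*Proof of Proposition 3(b).* Since $|\theta(0)-\theta(1)|<\log h$, we can choose $\bar x$ so that both numbers $x_l=\bar xe^{-\theta(l)}$ are interior to $I$. The blips have opposite signs, so $\bar x$ lies strictly between $x_0$ and $x_1$. Hence $\bar x=E[x_{Z_1}]$ for some $\eta\in(0,1)$. Apply Lemma S1 and (S1). ∎

## S4 Proofs of Theorem 2 and Corollary 1

By continuity and strict monotonicity, each contour $\{\tau=t\}$ is the graph of a continuous, strictly increasing function $T$ on an open interval. It is also closed in the open unit square. So if $T$ is affine, the contour is the whole intersection of a line with the square.

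### S4.1 A curved contour

Suppose that some $T$, with blip value $t$, is not affine. Its graph contains three noncollinear points. Let $x$ be the middle abscissa. Let $B$ be supported on the two outer abscissae, with probabilities chosen so that $E[T(B)]=T(x)$. Noncollinearity gives $\Delta=|EB-x|>0$. Take $I$ to contain the coordinates of all three points.

Let $J=\lfloor K/2\rfloor$. Let $L_1,\ldots,L_J$ be independent fair coins unaffected by treatment, and set the later covariates to zero. Given an array $(B_z:z\in\{0,1\}^J)$, let $Y$ have conditional mean
$$B_{\bar L_J}\ \text{ if }A_{J+1}=\cdots=A_K=0,\qquad T(B_{\bar L_J})\ \text{ otherwise}.$$
The blip at time $k$ equals $t$ if $k>J$ and no treatment was given at times $J+1,\ldots,k-1$. Otherwise it is zero. So the blips do not depend on the array, while $\psi=2^{-J}\sum_zB_z$.

Compare the array $B_z\equiv x$ with a random array of independent copies of $B$. Suppose that the $n$ subjects have distinct values of $\bar L_J$ and that each is treated after time $J$. Then, in both experiments, the outcomes are independent Bernoulli$\{T(x)\}$ variables given the covariates and treatments. The total variation distance between the experiments is therefore at most
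$$n^22^{-J}+n(1-\pi)^{K-J}.$$
This tends to zero for $n\le\rho^K$ if $\rho>1$ is close enough to one.

In the first experiment $\psi=x$. In the second, $\psi\to EB$ in probability. The event $\{|\hat\psi-x|\ge\Delta/2\}$ has the same probability in both, up to $o(1)$. So in one of them the error is at least $\Delta/4$ with probability at least $1/2-o(1)$. This proves the lower bound.

### S4.2 Straight contours

**Lemma S2.** *Suppose that $\tau$ is coherent and all its contours are straight. Then one of the following holds.*

*(i) All contour lines pass through $(0,0)$.*

*(ii) All contour lines pass through $(1,1)$.*

*(iii) The lines above the diagonal pass through $(1,1)$, and those below it pass through $(0,0)$.*

*Proof.* A contour line above the diagonal satisfies $T(0)\ge0$ and $T(1)\ge1$, since otherwise it would meet the diagonal inside the square. A line below the diagonal satisfies $T(0)\le0$ and $T(1)\le1$. If (iii) fails, then either an upper line has $T(1)>1$ or a lower line has $T(0)<0$.

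Consider the first case, in which $T(p)\ge T(1)p$ on $[0,1]$. By coherence, some law has the blip value of $T$ at all times $2,\ldots,K$ and an arbitrary prescribed value $t$ at time $1$. Put $m_a=E[Y(a,\mathbf 0)]$. Affine relations are preserved by averaging over covariates. Hence $(m_0,m_1)$ lies on the contour $\{\tau=t\}$, and
$$1>E[Y(a,1,\ldots,1)]=T^{\circ(K-1)}(m_a)\ge T(1)^{K-1}m_a,\qquad a=0,1.$$
As $K\to\infty$, the point $(m_0,m_1)$ tends to $(0,0)$. Since $t$ was arbitrary, (i) holds. In the second case, recoding $Y$ as $1-Y$ gives (ii). ∎

In case (i), knowing the blips is equivalent to knowing the multiplicative blips, so Theorem 1(b) applies. Case (ii) reduces to case (i) by recoding $Y$.

In case (iii), take a reset law with $x_0<x_1$ interior to $I$. The contours through $(x_0,\bar x)$ and $(x_1,\bar x)$ have slopes
$$s_0=\frac{1-\bar x}{1-x_0}<1,\qquad s_1=\frac{\bar x}{x_1}<1.$$
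For $0<\varepsilon\le p_+-x_1$, apply (S3) with
$$y_j=x_{Z_j}+\varepsilon\prod_{i<j}s_{Z_i},\qquad\text{so that}\qquad\bar y_j=\bar x+\varepsilon\prod_{i\le j}s_{Z_i}.$$
The point $(y_j,\bar y_j)$ lies on the contour through $(x_{Z_j},\bar x)$, so the blips are unchanged. All risks lie in $I$, and $\psi'-\psi=\varepsilon$. With $s=\max(s_0,s_1)$,
$$\mathrm{TV}(P,P')\le\varepsilon E[s^{N_K-1}]=\varepsilon(1-\pi+\pi s)^{K-1}.$$
Now (S1) completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Section S4.1 does not use coherence, so we may assume that every $T_t(p)=g^{-1}\{g(p)+t\}$ is affine. Then
$$1/g'(p)=\lim_{t\to0}\{T_t(p)-p\}/t$$
is affine on $(0,1)$. Since $g$ is not affine, it is an affine function of $\log|p-p_*|$ for some $p_*\notin(0,1)$. Repeat the proof of Lemma S1 with $x_z/\bar x$ replaced by $(x_z-p_*)/(\bar x-p_*)$, and with $y_j=p_*+(x_{Z_j}-p_*)(1+\varepsilon M_j)$ for small $\varepsilon$. This gives an exponentially small total variation distance and $|\psi'-\psi|\ge\varepsilon|\bar x-p_*|/2$. ∎

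## S5 Proof of Theorem 3

**Lemma S3.** *Define $W_K(H_K,a)=q_K(H_K,a)\{1-q_K(H_K,a)\}$ and, recursively,*
$$\frac{v(b_k)}{W_k(H_k)}=\sum_{a=0}^1\pi_a\frac{v\{q_k(H_k,a)\}}{W_k(H_k,a)},\tag{S6}$$
$$W_k(H_k,a)=E[W_{k+1}(H_{k+1})\mid H_k,A_k=a]+\operatorname{var}(b_{k+1}\mid H_k,A_k=a).\tag{S7}$$
*Then $V(P)=E[W_1(H_1)]+\operatorname{var}(b_1)$.*

*Proof.* Attach the risk $b_k$ to the history $H_k$, and the risk $q_k(H_k,a)$ to the history $(H_k,a)$. At each history, consider families of conditional laws of the remaining variables that have the prescribed blips. We show by backward induction that, among families in which the attached risk has derivative $u$, the least Fisher information is $u^2/W$. For the outcome, this is the Bernoulli information.

At $(H_k,a)$ with $k<K$, a family consists of a family for $L_{k+1}$, with score $\xi$, and freely chosen families at the successor histories. Taking expectations conditionally on $(H_k,a)$,
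$$u=\operatorname{cov}(\xi,b_{k+1})+E[\dot b_{k+1}].$$
Given $\xi$ and $\dot b_{k+1}$, the least information is $E[\xi^2]+E[\dot b_{k+1}^2/W_{k+1}]$. By the Cauchy–Schwarz inequality, its minimum is
$$\frac{u^2}{\operatorname{var}(b_{k+1})+E[W_{k+1}]}.$$
It is attained when $\xi$ and $\dot b_{k+1}$ are the same multiple of $b_{k+1}-q_k$ and $W_{k+1}$, respectively. This gives (S7). The same step at $L_1$ gives the formula for $V(P)$.

At $H_k$, the blip constraint forces $\dot q_k(H_k,a)=u\,g'(b_k)/g'\{q_k(H_k,a)\}$. For $u\ne0$, any two families with these derivatives satisfy the constraint exactly after one of them is reparameterized. Adding their informations with weights $\pi_a$ gives (S6). ∎

*Upper bounds.* Let $\bar v$ be the least concave majorant of $v$ on $I$, so that $v\le\bar v\le\kappa v$. Put $\beta=(1-\pi+\pi/\kappa)^{-1}$ and $d=1/(4\min_Iv)$. Suppose that $W_k(H_k,a)\le C_k\bar v\{q_k(H_k,a)\}$, which holds for $k=K$ with $C_K=d$. By (S6),
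$$\frac{v(b_k)}{W_k(H_k)}\ge\frac1{C_k}\Big\{(1-\pi)\frac{v(b_k)}{\bar v(b_k)}+\frac\pi\kappa\Big\}\ge\frac{v(b_k)}{\beta C_k\bar v(b_k)}.$$
Thus $W_k(H_k)\le\beta C_k\bar v(b_k)$. By (S7) and Jensen's inequality, we may take $C_{k-1}=\beta C_k+d$. Hence
$$V_K\le C\sum_{j=0}^K\beta^j,$$
which is $O(\beta^K)$ if $\kappa>1$ and $O(K)$ if $\kappa=1$.

Next suppose that $v(p)+cp^2$ is concave on $I$. Choose $C\ge1/c$ with $Cv(p)\ge p(1-p)$ on $I$. Then $Cv(p)+p^2$ is concave, so
$$E[Cv(X)]+\operatorname{var}(X)\le Cv(EX)$$
for every $X$ with values in $I$. Both (S6) and (S7) therefore preserve the bound $W\le Cv$, and $V_K$ is bounded.

*Lower bounds.* Take a reset law with $x_0,x_1\in I$. Put
$$X=x_{Z_1},\qquad r=\frac{E[v(X)]}{v(\bar x)},\qquad\sigma=\frac{\operatorname{var}(X)}{v(\bar x)}.$$
Let $\omega_k$ be the minimum of $W_k(H_k)/v(b_k)$ over histories. By (S6), $\omega_K\ge\omega_0$, where $\omega_0=\min_Ip(1-p)/v(p)>0$. By (S7), for $k<K$,
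$$W_k(H_k,0)\ge\omega_{k+1}v(b_k),\qquad W_k(H_k,1)\ge(r\omega_{k+1}+\sigma)v(\bar x).$$
So $\omega_k\ge F(\omega_{k+1})$, where $F$ is the increasing function
$$F(\omega)=\Big(\frac{1-\pi}\omega+\frac\pi{r\omega+\sigma}\Big)^{-1}.$$
It follows that $V_K\ge F^{\circ(K-1)}(\omega_0)\min_Iv$. There are three cases.

- If $\kappa>1$, choose $X$ with $r=\kappa$. This is possible because $\bar v/v$ attains its maximum and each value of $\bar v$ is attained by a law on at most two points. Then $F(\omega)\ge\beta\omega$, which proves (a).
- If $r=1$, then $F(\omega)-\omega=\pi\sigma\omega/\{\omega+(1-\pi)\sigma\}$, which is positive and increasing. So $V_K\ge cK$. This covers the identity link in (d).
- If $r<1$, the iterates of $F$ converge to its positive fixed point, which is $\sigma/(1-r)=\operatorname{var}(X)/\{v(EX)-E[v(X)]\}$.

Suppose that $v$ is concave and $V_K$ is bounded. The last two cases then give $v(EX)-E[v(X)]\ge c\operatorname{var}(X)$ for all two-point $X$ in $I$. This says that $v(p)+cp^2$ is concave, and completes (b).

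*Part (c).* Suppose that $v$ is concave on every $I$. Being positive and concave on $(0,1)$, it satisfies $v(p)\ge2v(1/2)\min(p,1-p)$. So $g'=v^{-1/2}$ is integrable and $g$ is bounded. A blip value close enough to $\sup g-\inf g$ forces $q_k(H_k,0)<1/2<q_k(H_k,1)$. Assigning this value at times 1 and 2 gives
$$1/2<q_1(H_1,1)=E[b_2\mid H_1,A_1=1]<1/2,$$
which is impossible. Hence $g$ is not coherent.

*The arcsine link.* Here $v(p)=4p(1-p)$. Since $E[X(1-X)]+\operatorname{var}(X)=EX(1-EX)$, both (S6) and (S7) preserve the identity $W=v/4$. Thus $V(P)=\psi(1-\psi)$. ∎

## S6 Proof of Theorem 4

Define
$$\tilde\eta(1\mid a,l)=1-\tilde\eta(0\mid a,l)=\frac{\eta(a,l)\phi(a)}{\eta(a,l)\phi(a)+1-\eta(a,l)}\in(0,1).$$
By (1) and (5),
$$P(L_{k+1}=l'\mid H_k,A_k=a)\,b_{k+1}(H_k,a,l')=q_k(H_k,a)\,\tilde\eta(l'\mid a,L_k).\tag{S8}$$
For positive functions $f$ on $\{0,1\}$, let
$$(Gf)(l)=\sum_a\pi_ae^{a\theta(l)}\sum_{l'}\tilde\eta(l'\mid a,l)f(l'),$$
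$$(\Gamma f)(l)=\sum_a\pi_ae^{a\theta(l)}\Big\{\sum_{l'}\frac{\tilde\eta(l'\mid a,l)}{f(l')}\Big\}^{-1}.$$
Thus $G$ is a positive $2\times2$ matrix, and $\Gamma$ replaces its arithmetic means by harmonic means. Let $\rho$ and $f_*>0$ be the Perron eigenvalue and eigenvector of $G$. Backward induction with (S8) gives
$$E[Y\mid H_k]=b_k\,(G^{K-k+1}\mathbf 1)(L_k),\qquad\text{so that}\qquad E[Y]\asymp\psi\rho^K.\tag{S9}$$

*The semiparametric bound.* Here $v(p)=p^2$, and $W_K(H_K,a)\ge(1-p_+)q_K(H_K,a)$. Drop the variance term in (S7). Backward induction with (S6) and (S8) then gives
$$W_k(H_k)\ge\frac{(1-p_+)\,b_k}{(\Gamma^{K-k+1}\mathbf 1)(L_k)}.$$

Suppose that $\theta(0)\ne\theta(1)$. Then $G\mathbf 1$ is not constant, so $f_*$ is not constant. The harmonic means of $f_*$ are therefore strictly smaller than its arithmetic means, and $\Gamma f_*\le\rho'f_*$ for some $\rho'<\rho$. Since $\Gamma$ is monotone and homogeneous, $\Gamma^K\mathbf 1\le C\rho'^K$. By Lemma S3 and (S9),
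$$V(P)\ge\frac{c\,\psi}{\rho'^K}\ge c'\Big(\frac\rho{\rho'}\Big)^K\frac{\psi^2}{E[Y]}.\tag{S10}$$

*The parametric bound.* Let $\alpha=(\theta,\log\phi,\operatorname{logit}\eta)$. Since $A_K$ is independent of $H_K$,
$$e^{\theta(l)}=\frac{E[Y\mid L_K=l,A_K=1]}{E[Y\mid L_K=l,A_K=0]}.$$
Since $L_K$ is independent of the earlier history given $(L_{K-1},A_{K-1})$,
$$\phi(a)=\frac{E[Y\mid L_{K-1}=0,A_{K-1}=a,L_K=1,A_K=0]}{E[Y\mid L_{K-1}=0,A_{K-1}=a,L_K=0,A_K=0]}.$$
Also, $\eta$ is the transition law from $(A_{K-1},L_{K-1})$ to $L_K$. Each component of $\alpha$ is thus a fixed linear combination of logarithms of probabilities of events determined by $(L_{K-1},A_{K-1},L_K,A_K,Y)$.

Given $(H_{K-2},A_{K-2})$, each configuration of $(L_{K-1},A_{K-1},L_K,A_K)$ has probability bounded below, and the risks of any two configurations differ by a bounded factor. So each configuration occurs together with $Y=1$ with probability at least $cE[Y]$. Every event used above contains such an event. By the delta method, the estimator $\hat\alpha$ based on sample frequencies has asymptotic variance $O(1/E[Y])$.

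By (S9), $\psi=E[Y/j(L_1;\alpha)]$, where $j(\cdot\,;\alpha)=G^K\mathbf 1$. Each $j(l;\alpha)$ is a sum of products of $K$ positive entries of $G$, and these entries are smooth in $\alpha$. Hence $\nabla_\alpha\log j=O(K)$. Also $j\asymp\rho^K$. The estimator $\mathbb P_n[Y/j(L_1;\hat\alpha)]$ therefore has asymptotic variance at most
$$C\,\frac{E[Y]}{\rho^{2K}}+CK^2\frac{\psi^2}{E[Y]}\le C'K^2\frac{\psi^2}{E[Y]}.$$
It is a smooth function of multinomial frequencies and is consistent throughout the parametric model. Its asymptotic variance is therefore at least $V_{\rm par}(P)$. Together with (S10), this proves the first claim with $\gamma=\log(\rho/\rho')$.

*No effect modification.* Suppose that $\theta(0)=\theta(1)=\theta$. Every law with these blips satisfies $E[Y]=\psi(1-\pi+\pi e^\theta)^K$. Rescaling the sample mean of $Y$ shows that $V(P)\le\psi^2/E[Y]$.

The parametric model contains the family that multiplies all risks by $e^t$. In this family $\dot\psi=\psi$, and the Fisher information is $E[q_K/(1-q_K)]\le E[Y]/(1-p_+)$. Hence $V_{\rm par}(P)\ge(1-p_+)\psi^2/E[Y]$, which proves the second claim. ∎
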